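# A Short Proof of Consistency for Learned-Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Liu et al. (2020): the estimated test power criterion of a kernel two-sample test converges uniformly over a parametric family of kernels, so maximizing it consistently selects the best kernel. The original proof treats the test statistic and its variance estimator separately, and bounds the sensitivity, bias and smoothness of the latter term by term. We instead show that the row means of the underlying matrix have approximately the right distribution, and read off both estimators from its first two moments. The only external tool is Hoeffding's lemma. The argument needs no further assumptions, and recovers the original explicit constants for kernels bounded by one. It also gives a nearly $n^{-1/2}$ rate when the regularizer is smaller.

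## 1 Introduction

Given samples from two distributions, a two-sample test asks whether the distributions differ. Tests based on the *maximum mean discrepancy* (MMD) compare them through a kernel (Gretton et al., 2012a), and their power depends heavily on which kernel is used. One can learn the kernel on a training set by maximizing the ratio of the estimated squared MMD to its estimated standard deviation (Gretton et al., 2012b; Sutherland et al., 2017).

Liu et al. (2020) applied this scheme to deep kernels, and proved that the estimated ratio converges uniformly over the kernel parameters. Most of their proof concerns the denominator. The variance estimator is a biased fourth-order $V$-statistic, which they control by expanding it into sums over triples and quadruples of sample points.

We show that this expansion can be avoided. Up to scaling, the variance estimator is the sample variance of the row means of a matrix, and the MMD estimator is almost their sample mean. Once we condition on the point indexing a row, the off-diagonal entries of that row are independent. A single proposition about the row means then replaces the two propositions and three lemmas that support the original theorem.

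## 2 Learning Kernels for MMD Tests

**Maximum mean discrepancy.** Let $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ be independent, with $n\ge2$. For a kernel $k_\omega$, set

$$H_{ij}=k_\omega(X_i,X_j)+k_\omega(Y_i,Y_j)-k_\omega(X_i,Y_j)-k_\omega(Y_i,X_j).$$

The squared MMD and its unbiased estimator are

$$\eta_\omega=\mathbb E H_{12},\qquad \hat\eta_\omega=\frac1{n(n-1)}\sum_{i\ne j}H_{ij}.$$

**Test power.** The asymptotic variance of $\sqrt n\,\hat\eta_\omega$ and its estimator are

$$\sigma_\omega^2=4\left(\mathbb E[H_{12}H_{13}]-\eta_\omega^2\right),\qquad
\hat\sigma_\omega^2=\frac4{n^3}\sum_i\Big(\sum_jH_{ij}\Big)^2-\frac4{n^4}\Big(\sum_{i,j}H_{ij}\Big)^2 .$$

The criterion governing large-sample power, and the regularized version maximized in training, are

$$J(\omega)=\frac{\eta_\omega}{\sigma_\omega},\qquad \hat J_\lambda(\omega)=\frac{\hat\eta_\omega}{\sqrt{\hat\sigma_\omega^2+\lambda}} .$$

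**Relationship to other approaches.** Liu et al. (2020, Propositions 15 and 16) apply McDiarmid's inequality and a covering argument to each of $\hat\eta_\omega$ and $\hat\sigma^2_\omega$. For the variance this requires three further calculations:

- a case analysis of the terms affected by changing one sample (their Lemma 17);
- a count of repeated indices, to bound the bias (Lemma 18);
- a Lipschitz bound for sums of products of entries of $H$ (Lemma 19).

We know of no simpler earlier proof of their theorem. Liu et al. (2021) and Deka & Sutherland (2023) build on it. Xu et al. (2026, Theorem D.5) prove an analogue for independence testing, again from separate results for the two estimators. Leman et al. (2026, Theorem 4.4) obtain a sampling error of order $\sqrt{\log n/n}$ for a different criterion, computed from two independent halves of the data.

The ingredients of our argument are classical. Comparing the row means of a $U$-statistic with their population counterparts goes back to Sen (1960), and Chen & Kato (2020) make this comparison uniformly over VC-type classes to analyze a bootstrap. Using convexity to control an average of dependent sums is due to Hoeffding (1963, Section 5). We also use the standard description of the Wasserstein distance on the line through distribution functions (Vallender, 1974). The choice of net and the final splitting of the ratio follow Liu et al. (2020). Our contribution is to reduce their theorem to one elementary bound on the distribution of the row means.

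## 3 Theoretical Analysis

The following is Theorem 6 of Liu et al. (2020).

**Theorem 1.** *Consider uniformly bounded kernels $k_\omega$, indexed by points of a $D$-dimensional Banach space, such that $|k_\omega(x,y)-k_{\omega'}(x,y)|\le L_k\|\omega-\omega'\|$ for all $x,y$. Suppose every $\omega\in\bar\Omega_s$ has $\|\omega\|\le R_\Omega$ and $\sigma_\omega\ge s>0$. For $\lambda=n^{-1/3}$, with probability at least $1-\delta$,*

$$\sup_{\omega\in\bar\Omega_s}|\hat J_\lambda(\omega)-J(\omega)|
=\mathcal O\left(\frac1{s^2n^{1/3}}\left[\frac1s+\sqrt{D\log(R_\Omega n)+\log\frac1\delta}+L_k\right]\right).$$

*Moreover, when $\bar\Omega_s$ contains a unique best kernel $\omega^*$, maximizers of $\hat J_\lambda$ over $\bar\Omega_s$ converge to it in probability.*

Appendix A contains the whole proof. Theorem 2 there gives explicit constants. Corollary 3 gives the second claim, with uniqueness defined as in Corollary 12 of Liu et al.

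All of the probabilistic work is in Proposition 5, which compares the empirical distribution of the row means with its population version. Their distance is at most $2/n$ plus twice a weighted average of absolute values of centered sums. Each sum has independent, or conditionally independent, terms. Hoeffding's lemma handles each sum, and Jensen's inequality handles the average. We never need the expectation of $\hat\sigma_\omega^2$ or its sensitivity to a sample point.

## 4 Conclusions

The estimated power criterion is, up to a diagonal correction, a function of the first two moments of the row means of $H$. Their distribution can be controlled directly, which gives uniform convergence of the criterion and consistency of kernel selection. Since the assumptions are unchanged, the proof covers all the settings treated by Liu et al. (2020): Gaussian bandwidth selection, multiple kernel learning and deep kernels.

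## A Theoretical analysis

Appendix A.1 rewrites the estimators in terms of row means. Appendix A.2 derives Theorem 1 from one proposition about these means, which is proved in Appendix A.3. Appendix A.4 compares constants and is not needed for the proof.

### A.1 Preliminaries

We work throughout under the assumptions of Liu et al. (2020).

**(A)** The kernels are measurable, and $|k_\omega(x,y)|\le\nu$ for all $\omega,x,y$. For positive semi-definite kernels this is equivalent to $k_\omega(x,x)\le\nu$. Enlarging $\nu$ if necessary, we take $\nu\ge1$.

**(B)** The parameter set $\Omega$ lies in the ball $\|\omega\|\le R_\Omega$ of a $D$-dimensional Banach space.

**(C)** $|k_\omega(x,y)-k_{\omega'}(x,y)|\le L_k\|\omega-\omega'\|$ for all $x,y$ and all $\omega,\omega'\in\Omega$.

Write $U_i=(X_i,Y_i)$, and let $U$ be an independent copy. Write $H_{ij}=4\nu\,h(U_i,U_j)$, where

$$h\big((x,y),(x',y')\big)=\frac{k_\omega(x,x')+k_\omega(y,y')-k_\omega(x,y')-k_\omega(y,x')}{4\nu}.$$

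This function takes values in $[-1,1]$ and is $(L_k/\nu)$-Lipschitz in $\omega$. We often suppress $\omega$ from the notation. Define the row means and their population counterparts by

$$r_i=\frac1n\sum_{j=1}^n h(U_i,U_j),\qquad g(u)=\mathbb E\,h(u,U),\qquad G=g(U).$$

These also lie in $[-1,1]$. With $\bar r=\frac1n\sum_i r_i$, we have

$$
\begin{aligned}
\eta_\omega&=4\nu\,\mathbb EG, &\qquad \sigma_\omega^2&=64\nu^2\left(\mathbb EG^2-(\mathbb EG)^2\right),\\
|\hat\eta_\omega-4\nu\bar r|&\le \frac{8\nu}n, & \hat\sigma_\omega^2&=64\nu^2\Big(\frac1n\sum_ir_i^2-\bar r^2\Big).
\end{aligned}\tag{1}
$$

The first line follows by conditioning on $U_1$, and the formula for $\hat\sigma^2_\omega$ is its definition. The inequality holds because $4\nu\bar r-\hat\eta_\omega=\frac1n\big(\frac1n\sum_iH_{ii}-\hat\eta_\omega\big)$. Note that $|\hat\eta_\omega|\le4\nu$, $\hat\sigma_\omega^2\ge0$ and $\sigma_\omega\le8\nu$.

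We measure the error in the distribution of the row means by

$$\Delta(\omega)=\sup_\varphi\Big|\frac1n\sum_{i=1}^n\varphi(r_i)-\mathbb E\,\varphi(G)\Big|,$$

where $\varphi$ ranges over continuously differentiable functions on $[-1,1]$ with $|\varphi'|\le1$. This is the Wasserstein distance, though we use only its definition. Finally, for $\delta\in(0,1)$, let

$$T=\max\left(1,4R_\Omega\sqrt n\right)^D,\qquad B=\frac{L_k}\nu+\sqrt{2\log\frac{2T}\delta},\qquad \varepsilon=\frac{2B}{\sqrt n}+\frac2n .$$

### A.2 Main results

**Theorem 2.** *Let $\bar\Omega_s\subseteq\Omega$ be a nonempty set on which $\sigma_\omega\ge s>0$. Given $\lambda>0$, put $\tau=\sqrt{\lambda+\max(0,\,s^2-256\nu^2\varepsilon)}$. With probability at least $1-\delta$,*

$$\sup_{\omega\in\bar\Omega_s}|\hat J_\lambda(\omega)-J(\omega)|\le\frac{4\nu}s\Big(\varepsilon+\frac2n\Big)+\frac{1024\nu^3\varepsilon}{s^2\tau}+\frac{2\nu\lambda}{s^3}.\tag{2}$$

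*For $\lambda=n^{-1/3}$, the right-hand side is at most*

$$\frac{2\nu}{s^2n^{1/3}}\left(\frac1s+\frac{1088\nu^2}{\sqrt n}+\Big[\frac{4s}{n^{1/6}}+1024\nu^2\Big]B\right).\tag{3}$$

*Proof.* By Proposition 5, with probability at least $1-\delta$ we have $\Delta(\omega)\le\varepsilon$ for every $\omega$. Taking $\varphi(x)=x$ and $\varphi(x)=x^2/2$ gives

$$|\bar r-\mathbb EG|\le\varepsilon,\qquad \Big|\frac1n\sum_ir_i^2-\mathbb EG^2\Big|\le2\varepsilon .$$

The first bound implies $|\bar r^2-(\mathbb EG)^2|\le2\varepsilon$, so (1) yields

$$|\hat\eta-\eta|\le4\nu\Big(\varepsilon+\frac2n\Big),\qquad|\hat\sigma^2-\sigma^2|\le256\nu^2\varepsilon .$$

Let $a=\sqrt{\hat\sigma^2+\lambda}$ and $b=\sqrt{\sigma^2+\lambda}$. On $\bar\Omega_s$ we have $a\ge\tau$ and $b\ge\sigma\ge s$. The three terms of the identity

$$\frac{\hat\eta}a-\frac\eta\sigma=\frac{\hat\eta-\eta}\sigma+\frac{\hat\eta\,(\sigma^2-\hat\sigma^2)}{ab(a+b)}-\frac{\hat\eta\,\lambda}{\sigma b(\sigma+b)}$$

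are therefore bounded in absolute value by the three terms of (2).

For (3), substitute $\varepsilon$ and use $\tau\ge n^{-1/6}$. Since $s\le8\nu$ and $\nu\ge1$, the term $16\nu/(sn)$ that arises is at most $128\nu^3/(s^2n^{5/6})$. ∎

Once $n\ge\max(16,1/R_\Omega)$, we have $\log T\le D\log(R_\Omega n)$. Since $s\le8\nu$, (3) proves the first claim of Theorem 1, with an implied constant depending only on $\nu$.

**Corollary 3.** *Suppose $\omega^*\in\bar\Omega_s$ is the unique best kernel, in the sense that for every $t>0$,*

$$\gamma_t:=J(\omega^*)-\sup\{J(\omega):\omega\in\bar\Omega_s,\ \|\omega-\omega^*\|\ge t\}>0 .$$

*If $\hat\omega_n$ maximizes $\hat J_{n^{-1/3}}$ over $\bar\Omega_s$ to within $o_P(1)$, then $\hat\omega_n\to\omega^*$ in probability.*

*Proof.* By near-maximality and (3),

$$J(\omega^*)-J(\hat\omega_n)\le2\sup_{\bar\Omega_s}|\hat J_{n^{-1/3}}-J|+o_P(1)=o_P(1).$$

The left-hand side is at least $\gamma_t$ whenever $\|\hat\omega_n-\omega^*\|\ge t$, so the probability of that event tends to zero. ∎

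Since $J$ is continuous on $\bar\Omega_s$, any unique maximizer satisfies this condition when $\bar\Omega_s$ is compact.

**Remark 4.** As soon as $512\nu^2\varepsilon\le s^2$, we have $\tau\ge s/\sqrt2$, and (2) is $\mathcal O((\varepsilon+\lambda)/s^3)$. With the other parameters fixed, any choice $0<\lambda\le n^{-1/2}$ thus improves the rate from $n^{-1/3}$ to $\sqrt{\log n/n}$.

### A.3 Uniform convergence of the row means

We use Hoeffding's lemma (Hoeffding, 1963): if $V$ has mean zero and takes values in an interval of length $2$, then $\mathbb E\exp(\theta V)\le\exp(\theta^2/2)$ for every real $\theta$.

**Proposition 5.** *With probability at least $1-\delta$, $\ \sup_{\omega\in\Omega}\Delta(\omega)\le\varepsilon$.*

*Proof.* First fix $\omega$. For $1\le i\le n$ and $t\in[-1,1]$, let

$$e_i=\frac1n\sum_{j:\,j\ne i}\big[h(U_i,U_j)-g(U_i)\big],\qquad
d_t=\frac1n\sum_{j=1}^n2\big[\mathbf 1(g(U_j)\le t)-\Pr(G\le t)\big].$$

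Separating the diagonal entry of row $i$ gives

$$|\varphi(r_i)-\varphi(g(U_i))|\le|r_i-g(U_i)|\le|e_i|+\frac2n .$$

Writing $\varphi(x)=\varphi(1)-\int_{-1}^1\varphi'(t)\mathbf 1(x\le t)\,dt$ gives

$$\Big|\frac1n\sum_i\varphi(g(U_i))-\mathbb E\,\varphi(G)\Big|\le\frac12\int_{-1}^1|d_t|\,dt .$$

Hence

$$\Delta(\omega)\le2W+\frac2n,\qquad\text{where}\quad W=\frac1{2n}\sum_{i=1}^n|e_i|+\frac14\int_{-1}^1|d_t|\,dt .\tag{4}$$

Each $nd_t$ is a sum of $n$ independent centered variables, each lying in an interval of length $2$. Conditionally on $U_i$, the same is true of $ne_i$, with $n-1$ terms. So if $Z$ is any of the $d_t$ or $e_i$, Hoeffding's lemma gives

$$\mathbb E\exp(\theta|Z|)\le\mathbb E\exp(\theta Z)+\mathbb E\exp(-\theta Z)\le2\exp\left(\frac{\theta^2}{2n}\right).$$

The weights in $W$ have total mass one, so by Jensen's inequality $\mathbb E\exp(\theta W)$ obeys the same bound. For $z>0$, Markov's inequality with $\theta=nz$ then yields

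$$\Pr(W>z)\le2\exp(-nz^2/2).\tag{5}$$

Now let $q=n^{-1/2}$, and take a maximal subset of $\Omega$ whose points are more than $q$ apart. Every point of $\Omega$ is within $q$ of this net, and the net has at most $T$ points. Indeed, it is a single point if $q>2R_\Omega$. Otherwise, comparing volumes of the disjoint balls of radius $q/2$ around its points bounds its size by $(1+2R_\Omega/q)^D\le(4R_\Omega/q)^D$.

By (4), (5) and a union bound, with probability at least $1-\delta$ every point of the net satisfies

$$\Delta(\omega)\le\frac2{\sqrt n}\sqrt{2\log\frac{2T}\delta}+\frac2n .$$

Moving $\omega$ by at most $q$ changes $h$, and hence $G$ and each $r_i$, by at most $L_kq/\nu$. It therefore changes $\Delta$ by at most $2L_k/(\nu\sqrt n)$. Adding this to the last bound gives $\varepsilon$. ∎

This completes the proof of Theorem 1.

### A.4 Comparison of constants

The explicit bound stated in Theorem 11 of Liu et al. (2020) is

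$$\frac{2\nu}{s^2n^{1/3}}\left(\frac1s+\frac{2304\nu^2}{\sqrt n}+\Big[\frac{4s}{n^{1/6}}+1024\nu\Big]\Big[L_k+\sqrt{2\log\tfrac2\delta+2D\log(4R_\Omega\sqrt n)}\Big]\right),\tag{6}$$

whose covering estimate presupposes $4R_\Omega\sqrt n\ge1$. For $\nu=1$, which includes their Gaussian and deep kernels, (3) is exactly (6) with $2304$ lowered to $1088$.

For $\nu>1$, only one term of (3) is larger than its counterpart in (6): the square root is multiplied by $1024\nu^2$ rather than $1024\nu$. This discrepancy comes from their Lemma 17, whose proof finds bounded differences of $896\nu^2/n$ but whose statement omits the factor $\nu^2$.

In fact, (6) cannot hold for all $\nu$. Take the single kernel $k(x,y)=\nu xy$ on $\{0,1\}$, with $D=R_\Omega=1$ and $L_k=0$. Let $\mathbb P$ be uniform and $\mathbb Q$ be the point mass at $0$. Then $\eta=\nu/4$ and $\sigma=\nu/2$, and we take $s=\nu/2$ and $\delta=2^{-n-1}$.

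With probability $2^{-n}>\delta$, every $X_i$ equals $1$, and then $\hat J_\lambda-J=\nu n^{1/6}-\frac12$. As $\nu\to\infty$ with $n$ fixed, however, (6) equals $18432\,\nu n^{-5/6}+\mathcal O(1)$. This is smaller than the error when $n>18432$ and $\nu$ is large. The correction does not affect their main theorem, in which $\nu$ is a constant.
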